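# A Short Proof that Subspace Embeddings Preserve Gaussian Process Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Munteanu, Nayebi and Poloczek (2019) showed that an ε-subspace embedding changes the predictive mean and variance of a Gaussian process with linear kernel by $O(\varepsilon)$. We prove their theorem by completing one square. The variance and the mean are read off from the coefficients of one quadratic polynomial. This polynomial is the value of a minimization problem, so it inherits the two inequalities that define an embedding. The argument allows data of any rank and replaces the constants $5\varepsilon$ and $12\varepsilon$ by the optimal $\varepsilon/\sqrt{1-\varepsilon^2}$ and $\varepsilon$.

## 1. Introduction

Bayesian optimization (BO) chooses where to evaluate a costly function by consulting the mean and variance of a Gaussian process (GP). If the function depends only on an unknown low-dimensional *active subspace*, one may fit the GP to a random low-dimensional image of the inputs. The main theorem behind the HeSBO method (Munteanu et al., 2019, Theorem 2) bounds the resulting change in both predictions. Its proof splits the two errors into six terms and estimates each of them, using a singular value decomposition and a perturbation bound for an inverse matrix.

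This note makes the following contributions:

1. A self-contained proof of that theorem in which one comparison of minima yields both claims, with optimal constants.
2. Bounds for polynomial and Matérn kernels from the same argument.
3. Examples that mark the limits of the statement.

**Related Work.** We know of no other proof written for this theorem. The shortest one we can assemble from the literature goes through sketched least squares (Sarlós, 2006). There the variance is a squared residual, and its preservation is a standard observation; see, e.g., Martinsson & Nakatsukasa (2026, Sect. 4.4). The mean needs a second argument that compares the exact and the sketched minimizer. Martinsson & Nakatsukasa (2026, Prop. 4.1) make this comparison using both sets of normal equations, the approximate preservation of inner products, and the Pythagorean theorem. Writing the error of the mean as an inner product and applying Cauchy–Schwarz then gives the same constant as ours, so we do not claim that constant as new. Related bounds are due to Cleveland (1971) and Epperly (2025, Thm. C.2).

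Our proof removes this second argument. It compares optimal values only, and never compares minimizers or inner products. The minimization identity we use is a case of the variational principle for the principal pivot transform (Beard & Welters, 2023, Thm. 9). The comparison is an instance of the monotonicity of that transform (Pascoe & Tully-Doyle, 2021; Beard & Welters, 2023). We prove both directly. What we add is the observation that evaluating the comparison at $t$ and at $-t$ isolates the mean.

**Outline.** Sect. 2 contains the theorem, its proof, and the extension to other kernels. Examples follow in Sect. 3, and Sect. 4 concludes.

## 2. Gaussian Processes under Subspace Embeddings

Sect. 2.1 fixes the model and Sect. 2.2 explains the idea. The entire proof is in Sect. 2.3. Other kernels are treated in Sect. 2.4.

### 2.1. The Model and the Embedding

We write $A'$ for the transpose, $A^-$ for the Moore–Penrose pseudoinverse, and $\|\cdot\|$ for the Euclidean norm. Let $\mathcal Z\subseteq\mathbb R^D$ be the active subspace. As in Munteanu et al. (2019, Sect. 2.3), each point of the search domain $\mathcal X=[-1,1]^D$ is represented by its orthogonal projection onto $\mathcal Z$. This keeps its function value and does not increase its norm. Sect. 3 shows that the convention is necessary.

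**Definition 1** (ε-subspace embedding, cf. Sarlós (2006))**.** *Let $\varepsilon\in(0,1)$. A matrix $S\in\mathbb R^{d\times D}$ is an ε-subspace embedding for $\mathcal Z$ if*
$$(1-\varepsilon)\|z\|^2\le\|Sz\|^2\le(1+\varepsilon)\|z\|^2\qquad\text{for all } z\in\mathcal Z. \tag{1}$$

Let $X$ have the columns $x_1,\dots,x_l\in\mathcal Z$, and let $f\in\mathbb R^l$ be any vector of observations. At $x\in\mathcal Z$, the GP with linear kernel has mean and variance
$$\mu(x)=x'X(X'X)^-f,\qquad \sigma^2(x)=x'x-x'X(X'X)^-X'x. \tag{2}$$
The embedded predictions $\tilde\mu(x)$ and $\tilde\sigma^2(x)$ are given by (2) with $Sx$ and $SX$ in place of $x$ and $X$. We also put
$$q=f'(X'X)^-f=\|(X')^-f\|^2,\qquad \tilde q=f'(X'S'SX)^-f.$$
Munteanu et al. (2019) omit the transpose and write $\|X^-f\|$ for $\sqrt q$.

### 2.2. Motivation for the Proof

The variance is easy to control because it is a minimum: $\sigma^2(x)=\min_a\|x-Xa\|^2$, and inequalities between functions pass to their minima. To bring the mean into the same minimum, we add the term $2t f'a$, which the embedding does not affect. The minimum then becomes a quadratic polynomial in $t$. Its constant term is $\sigma^2(x)$ and its odd part is $2t\mu(x)$.

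### 2.3. Preservation of Mean and Variance

**Theorem 2.** *Let $S$ be an ε-subspace embedding for $\mathcal Z$. Then for all $X$, $f$ and $x$ as above,*

1. $|\mu(x)-\tilde\mu(x)|\le\dfrac{\varepsilon}{\sqrt{1-\varepsilon^2}}\;\sigma(x)\,\|(X')^-f\|$,
2. $|\sigma^2(x)-\tilde\sigma^2(x)|\le\varepsilon\,\sigma^2(x)$.

The original theorem assumes $\varepsilon<\frac12$ and has the right-hand sides $5\varepsilon\|x\|\,\|(X')^-f\|$ and $12\varepsilon\|x\|^2$. It follows from Theorem 2, since $\sigma(x)\le\|x\|$ by (2) and $1/\sqrt{1-\varepsilon^2}<1.16$ in that range.

*Proof.* We drop the argument $x$. By (1), $X$ and $SX$ have the same null space $N$. Both $(X'X)^-$ and $(X'S'SX)^-$ vanish on $N$, so we may assume $f\perp N$.

For $c>0$ and $t\in\mathbb R$, the vector $b=cX'x-tf$ then lies in $N^\perp$, the range of $X'X$. Hence we can complete the square:
$$c\|x-Xa\|^2+2tf'a=c\,\big\|X\big(a-\tfrac1c(X'X)^-b\big)\big\|^2+c\,x'x-\tfrac1c\,b'(X'X)^-b .$$
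Minimize over $a\in\mathbb R^l$ and expand $b$. Doing the same for $Sx$ and $SX$ with $c=1$, we obtain
$$
\begin{aligned}
F_c(t)&:=\min_a\big\{c\,\|x-Xa\|^2+2tf'a\big\}=c\,\sigma^2+2t\mu-t^2q/c,\\
\tilde F(t)&:=\min_a\big\{\|S(x-Xa)\|^2+2tf'a\big\}=\tilde\sigma^2+2t\tilde\mu-t^2\tilde q .
\end{aligned}
$$
Since $x-Xa\in\mathcal Z$ for every $a$, (1) gives
$$F_{1-\varepsilon}(t)\le\tilde F(t)\le F_{1+\varepsilon}(t). \tag{3}$$
At $t=0$ this is the second claim. For the first, (3) gives for every real $t$
$$4t\tilde\mu=\tilde F(t)-\tilde F(-t)\le F_{1+\varepsilon}(t)-F_{1-\varepsilon}(-t)=4t\mu+2\varepsilon\sigma^2+\frac{2\varepsilon q}{1-\varepsilon^2}\,t^2 .$$
Thus $\frac{\varepsilon q}{1-\varepsilon^2}t^2-2(\tilde\mu-\mu)t+\varepsilon\sigma^2$ is never negative. Its discriminant is therefore at most zero, also when $q=0$. This says $(\tilde\mu-\mu)^2\le\varepsilon^2\sigma^2q/(1-\varepsilon^2)$. □

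### 2.4. Extension to Further Kernels

Let $\kappa$ be a positive semidefinite kernel. Let $G$ be its Gram matrix on $x,x_1,\dots,x_l$, and let $\tilde G$ be its Gram matrix on $Sx,Sx_1,\dots,Sx_l$. The role of (1) is now played by
$$\alpha G\preceq\tilde G\preceq\beta G\qquad(0<\alpha\le\beta), \tag{4}$$
where $A\preceq B$ means that $B-A$ is positive semidefinite.

**Lemma 3.** *For $\kappa(u,v)=(u'v+c_0)^p$ with $c_0\ge0$ and $p\in\mathbb N$, (4) holds with $\alpha=(1-\varepsilon)^p$ and $\beta=(1+\varepsilon)^p$.*

*Proof.* For $p=1$ and $c_0=0$ this is (1). Adding $c_0$ times the all-ones matrix to both Gram matrices preserves both inequalities. By the Schur product theorem, entrywise products of positive semidefinite matrices are positive semidefinite. So if $0\preceq A\preceq B$, expanding the entrywise power $(A+(B-A))^{\circ p}$ shows $A^{\circ p}\preceq B^{\circ p}$. Apply this to both inequalities. □

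**Lemma 4.** *Let $n=\dim\mathcal Z$. For the Matérn kernel with smoothness $\nu>0$, (4) holds with*
$$\alpha=\frac{(1-\varepsilon)^{\nu+n/2}}{(1+\varepsilon)^{n/2}},\qquad\beta=\frac{(1+\varepsilon)^{\nu+n/2}}{(1-\varepsilon)^{n/2}}.$$

*Proof.* Use coordinates in an orthonormal basis $V$ of $\mathcal Z$. Then $\kappa(u,v)=\int_{\mathbb R^n}e^{i\omega'(u-v)}s(\omega)\,d\omega$ with $s(\omega)=C(\tau+\|\omega\|^2)^{-\nu-n/2}$ and constants $C,\tau>0$ (Rasmussen & Williams, 2006, Sect. 4.2.1). The embedded kernel is $\kappa(M^{1/2}u,M^{1/2}v)$, where $M=V'S'SV$. By a change of variables, its density is
$$\tilde s(\omega)=C\det(M)^{-1/2}\,(\tau+\omega'M^{-1}\omega)^{-\nu-n/2}.$$
The eigenvalues of $M$ lie in $[1-\varepsilon,1+\varepsilon]$, so $\alpha s\le\tilde s\le\beta s$. Let $u_0,\dots,u_l$ be the coordinates of the points. Integrating against $|\sum_j w_je^{i\omega'u_j}|^2$ gives $\alpha\,w'Gw\le w'\tilde Gw\le\beta\,w'Gw$ for all $w\in\mathbb R^{l+1}$. □

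**Corollary 5.** *Let $K=(\kappa(x_i,x_j))_{i,j=1}^l$. Under (4), the predictions of the GP with kernel $\kappa$ satisfy*
$$|\mu(x)-\tilde\mu(x)|\le\frac{\beta-\alpha}{2\sqrt{\alpha\beta}}\,\sigma(x)\sqrt{f'K^-f},\qquad \alpha\sigma^2(x)\le\tilde\sigma^2(x)\le\beta\sigma^2(x).$$

*Proof.* Factor $G=[y\;\,Y]'[y\;\,Y]$ and $\tilde G=[\tilde y\;\,\tilde Y]'[\tilde y\;\,\tilde Y]$. The predictions are given by (2) for $(y,Y)$ and $(\tilde y,\tilde Y)$. By (4),
$$\alpha\|Ya-ry\|^2\le\|\tilde Ya-r\tilde y\|^2\le\beta\|Ya-ry\|^2\qquad(a\in\mathbb R^l,\ r\in\mathbb R).$$
So the proof of Theorem 2 applies with $\alpha,\beta$ in place of $1-\varepsilon,1+\varepsilon$ and with $q=f'K^-f$. It yields the variance bound and $4t(\tilde\mu-\mu)\le(\beta-\alpha)\big(\sigma^2+t^2q/(\alpha\beta)\big)$ for all $t$. The discriminant gives the mean bound. □

This differs from Corollary 8 of Munteanu et al. (2019), which passes from entrywise bounds on the kernel to bounds on the predictions. We do not claim that corollary. The last example below shows that it fails for the squared exponential kernel.

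## 3. Examples

**Optimality of the Constants.** Take $\mathcal Z=\mathbb R^2$, $X=e_1$, $f=1$ and $x=e_2$. Then $\mu(x)=0$ and $\sigma(x)=\|x\|=q=1$. Let $S$ be the positive definite square root of
$$I+\varepsilon\begin{pmatrix}-\cos\theta&\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$
This matrix has eigenvalues $1\pm\varepsilon$, so (1) holds, and
$$\tilde\mu(x)=\frac{\varepsilon\sin\theta}{1-\varepsilon\cos\theta},\qquad\tilde\sigma^2(x)=\frac{1-\varepsilon^2}{1-\varepsilon\cos\theta}.$$
The first claim of Theorem 2 is an equality for $\cos\theta=\varepsilon$, and the second for $\cos\theta=\pm1$.

**Necessity of the Projection.** Keep $X$, $f$ and $x$, but let $\mathcal Z$ be spanned by $e_1$. The matrix $S=(1\;\;1)$ satisfies (1) for every $\varepsilon$. If $x=e_2$ is not projected onto $\mathcal Z$, then $\mu(x)=0$ and $\tilde\mu(x)=1$. So neither Theorem 2 nor the original theorem holds without the convention of Sect. 2.1.

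**The Squared Exponential Kernel.** Take $\mathcal Z=\mathbb R$, $S=\sqrt{1-\varepsilon}$ and $\kappa_\lambda(u,v)=e^{-\lambda(u-v)^2}$. The embedding replaces $\lambda$ by $(1-\varepsilon)\lambda$. Observe $f=(0,\dots,0,1)'$ at the points $0,h,\dots,mh$. The kernel matrix $K$ is invertible, so the mean interpolates the data. The mean is also $e^{-\lambda u^2}$ times a polynomial of degree at most $m$ in $e^{2\lambda hu}$. Lagrange's formula therefore gives
$$\mu(u)=\frac{e^{\lambda(m^2h^2-u^2)}}{P}\prod_{j=0}^{m-1}\big(e^{2\lambda hu}-e^{2\lambda h^2j}\big),\qquad P=\prod_{j=0}^{m-1}\big(e^{2\lambda h^2m}-e^{2\lambda h^2j}\big).$$
The number $f'K^{-1}f$ is the coefficient of $\kappa_\lambda(\cdot,mh)$ in $\mu$. Comparing leading coefficients shows that it equals $e^{2\lambda m^2h^2}/P$.

As $h\to0$ we have $P\sim m!\,(2\lambda h^2)^m$. Hence $m!\,h^m\mu(1)\to e^{-\lambda}$ and $m!\,h^m\tilde\mu(1)\to e^{-(1-\varepsilon)\lambda}$. For $\lambda=m/2$ this gives
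$$\lim_{h\to0}\frac{|\mu(1)-\tilde\mu(1)|}{\sqrt{\kappa_\lambda(1,1)}\,\sqrt{f'K^{-1}f}}=\big(e^{\varepsilon m/2}-1\big)\sqrt{\frac{m^me^{-m}}{m!}} .$$
By Stirling's formula the right-hand side is unbounded in $m$. The denominator on the left is $\|x\|\,\|(X')^-f\|$ computed in feature space, so no constant depending only on $\varepsilon$ makes the mean bound hold for this kernel. Computing that product in input space does not help: it is then $O(1/h)$, while the error has order $h^{-m}$.

## 4. Conclusion

Both parts of the theorem of Munteanu et al. (2019) follow from the single comparison (3). Its value at zero bounds the variance, and its values at $t$ and $-t$ bound the mean. The constants are optimal, and the argument applies whenever the embedding changes the Gram matrix by bounded factors in the positive semidefinite order.
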